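\documentclass[journal,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\Ez}{\mathbb{E}_{\boldsymbol{\zeta}}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
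\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Convergence Proof for Distributed Cooperative Learning with Compressed Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Toghani and Uribe showed that a network of agents can learn the best of finitely many hypotheses exponentially fast while exchanging arbitrarily compressed beliefs. We give a short, self-contained proof of their asymptotic and non-asymptotic theorems. A difference-of-squares identity shows that every log-belief ratio stays within a constant, in root mean square, of a sum of independent log-likelihood ratios. The two theorems then follow from the law of large numbers and a Hoeffding bound. The proof covers the original stepsize as well as larger ones that do not depend on the network. It lowers the transient constant from order $\sqrt{nm}/(\delta^4\omega^2)$ to order $\sqrt{nm}/(\delta\omega)$, for $n$ agents, $m$ hypotheses, spectral gap $\delta$, and compression ratio $\omega$.
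\end{abstract}

\section{Introduction}\label{sec:intro}

In non-Bayesian social learning, each agent multiplies its beliefs by the likelihood of a private signal and pools them with those of its neighbors. When messages are exact, the beliefs on non-optimal hypotheses decay exponentially~\cite{NOU,SRJ,LJS}. Each message, however, carries one number per hypothesis. Toghani and Uribe~\cite{TU} reduced this cost by passing the log-beliefs through the compressed consensus scheme CHOCO-Gossip~\cite{KSJ}. They proved that the exponent of decay is the same for every compression ratio.

Their proof introduces a second, uncompressed learning process and bounds its increments. The gap between the two processes is treated as a perturbed run of CHOCO-Gossip. That step tunes three Young inequalities, and it imports two lemmas and a stepsize calculation from~\cite{KSJ}. The behavior of the uncompressed process is then imported from~\cite{NOU}.

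The consensus step has since been sharpened. Zhang, You, and Xie~\cite[Theorem~1]{ZYX} proved that CHOCO-Gossip without inputs contracts at rate $1-\Omega(\delta\omega)$ with a stepsize of order $\omega$. Their potential carries a weight fitted to the stepsize, the spectrum, and the compressor. Zhou et al.~\cite{Zhou} apply CHOCO-Gossip to cumulative gradients. They use the same unweighted potential as we do, with a stepsize that depends on the spectral gap. These are the closest results to our contraction estimate, and neither concerns beliefs.

Several ingredients of our proof are therefore known. Conservation of the average, the sum of consensus and compression errors as a potential, and the passage from bounded inputs to bounded disagreement come from~\cite{KSJ,KLSJ}. The order of the stepsize and of the contraction rate is that of~\cite{ZYX}. Comparison with a centralized statistic is standard for exact messages~\cite{NOU,SRJ,LJS}. This paper adds the following.
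\begin{itemize}
\item We prove the contraction by one expansion of the unweighted Euclidean norm. Its cross term is a difference of squares, so there is no weight or auxiliary parameter to tune.
\item We deduce both theorems of~\cite{TU} from one scalar recursion, with no second learning process. The only outside tools are the strong law of large numbers, Hoeffding's lemma, and Ville's inequality.
\item The same argument gives a smaller transient constant, a bound that is uniform over agents and time, and almost sure convergence for randomized compressors.
\end{itemize}

Section~\ref{sec:setup} gives the model and the results. Sections~\ref{sec:asym} and~\ref{sec:nonasym} prove the two theorems, and Section~\ref{sec:conclusion} lists open questions. The appendices prove the two lemmas and give an example concerning the quantifiers in~\cite[Theorem~2]{TU}.

\vspace{1em}

\textbf{Notation:} Let $[n]=\{1,\dots,n\}$. Vectors and matrices are bold, $\mI$ is the identity, and $\one$ is the all-ones vector. The symbols $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ are Euclidean for vectors and Frobenius for matrices. Logarithms of vectors are taken entrywise.

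\section{Problem Setup And Main Results}\label{sec:setup}

The model and the algorithm are those of~\cite{TU}.

\vspace{1em}

\textbf{Communication Network Structure:}
There are $n\ge2$ agents on a fixed, connected, undirected graph. The mixing matrix $\mA$ is symmetric and doubly stochastic. Its spectral gap is $\delta\triangleq1-|\lambda_2(\mA)|\in(0,1]$, where $\lambda_2(\mA)$ is the eigenvalue of second largest magnitude. Thus $(\mI-\mA)\one=\mathbf{0}$, and the eigenvalues of $\mI-\mA$ on $\one^\perp$ lie in $[\delta,2]$.

\vspace{1em}

\textbf{Social Learning Problem:}
At time $t\ge1$, agent $i$ observes a signal $s_i^t$ drawn from an unknown distribution $f_i$. Signals are independent across agents and time. For each $\theta$ in $\Theta=\{\theta_1,\dots,\theta_m\}$, the agent knows a distribution $\ell_i(\cdot|\theta)$. As in the proofs of~\cite{TU}, the values $\ell_i(s|\theta)$ are probabilities, and so are at most one. The agents seek
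\begin{equation*}
\Theta^\star\triangleq\argmin_{\theta\in\Theta}F(\theta),\quad
F(\theta)\triangleq\frac1n\sum_{i=1}^nD_{\mathrm{KL}}\big(f_i\|\ell_i(\cdot|\theta)\big).
\end{equation*}
We write $F^\star$ for the minimum value and assume $\Theta^\star\ne\Theta$.

\vspace{1em}

\textbf{Compression Operator:}
The map $Q:\bbR^m\to\bbR^m$ may be random and biased. For some $\omega\in(0,1]$ it satisfies
\begin{equation}\label{eq:Q}
\Ez\norm{Q(\vx)-\vx}^2\le(1-\omega)\norm{\vx}^2\quad\text{for all }\vx\in\bbR^m.
\end{equation}
Each call to $Q$ uses fresh randomness, independent of the signals. The operator $\Ez$ averages over all calls, with the signals held fixed.

\vspace{1em}

\textbf{Main Algorithm:}
Agent $i$ keeps unnormalized beliefs $\vmu_i^t$ and an estimate $\hat\vmu_i^t$ that its neighbors also hold. Given a prior $\tilde\vmu_i^0$ and a stepsize $\gamma$, it sets $\vmu_i^0=\tilde\vmu_i^0$ and $\hat\vmu_i^0=\one$, and iterates
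\begin{subequations}\label{eq:alg}
\begin{align}
\log\hat\vmu_i^{t+1}&=\log\hat\vmu_i^t+Q\big(\log\vmu_i^t-\log\hat\vmu_i^t\big),\\
\mu_i^{t+1}(\theta)&=\mu_i^t(\theta)\,\ell_i(s_i^{t+1}|\theta)\prod_{j=1}^n\bigg(\frac{\hat\mu_j^{t+1}(\theta)}{\hat\mu_i^{t+1}(\theta)}\bigg)^{\gamma\mA_{ij}},\\
\tilde\vmu_i^{t+1}&=\vmu_i^{t+1}/\big(\one^\top\vmu_i^{t+1}\big).
\end{align}
\end{subequations}
Only the outputs of $Q$ are transmitted.

\begin{assumption}\label{as:bounds}
There are $\alpha_1,\alpha_2>0$ such that, for all $i$ and $\theta$, we have $\tilde\mu_i^0(\theta)>\alpha_1$, and $\ell_i(s|\theta)>\alpha_2$ whenever $f_i(s)>0$.
\end{assumption}

Put $\alpha\triangleq\min\{\alpha_1,\alpha_2\}$ and $a\triangleq\log(1/\alpha)$. For $\theta_v\notin\Theta^\star$ put $C_v\triangleq F(\theta_v)-F^\star$. The constants of the non-asymptotic bound are
\begin{gather*}
C_1\triangleq\min_{\theta\notin\Theta^\star}\big(F(\theta)-F^\star\big),\qquad
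C_2\triangleq\frac{5a\sqrt{nm}}{\gamma\delta},\\
T(\rho)\triangleq\frac{8a^2}{C_1^2}\log\frac1\rho.
\end{gather*}

\begin{theorem}[Asymptotic Convergence]\label{thm:asym}
Suppose that Assumption~\ref{as:bounds} and Eq.~\eqref{eq:Q} hold, and let $0<\gamma\le\omega/8$. For all $i\in[n]$, $\theta_v\notin\Theta^\star$, and $\theta_w\in\Theta^\star$,
\begin{equation*}
\lim_{t\to\infty}\frac1t\,\Ez\bigg[\log\frac{\tilde\mu_i^t(\theta_v)}{\tilde\mu_i^t(\theta_w)}\bigg]=-C_v\quad\text{a.s.}
\end{equation*}
The same limit holds almost surely with $\Ez$ removed.
\end{theorem}

\begin{theorem}[Non-Asymptotic Convergence Rate]\label{thm:nonasym}
Under the hypotheses of Theorem~\ref{thm:asym}, let $\rho\in(0,1)$.

(a) For each $\theta_v\notin\Theta^\star$, with probability at least $1-\rho^n\ge1-\rho$,
\begin{equation}\label{eq:main}
\Ez\big[\log\tilde\mu_i^t(\theta_v)\big]\le-\frac t2C_1+C_2
\end{equation}
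holds simultaneously for all $i\in[n]$ and all $t\ge T(\rho)$.

(b) With probability at least $1-\rho$, Eq.~\eqref{eq:main} holds simultaneously for all $\theta_v\notin\Theta^\star$, all $i\in[n]$, and all $t\ge T(\rho/m)/n$.
\end{theorem}

The following consequence is immediate. It contains Corollaries~1 and~2 of~\cite{TU}.

\begin{corollary}
Under the same hypotheses, if $\Theta^\star=\{\theta^\star\}$, then $\tilde\mu_i^t(\theta^\star)\to1$ almost surely for every $i$. If $Q$ is deterministic, then Eq.~\eqref{eq:main} reads $\tilde\mu_i^t(\theta_v)\le\exp(-tC_1/2+C_2)$.
\end{corollary}

\textbf{Convergence Rate Interpretation:}
Theorem~2 of~\cite{TU} has the same $C_1$ and $T(\rho)$. With $\beta$ the spectral norm of $\mI-\mA$, its stepsize is
\begin{equation*}
\gamma=\frac{\delta^2\omega}{32\delta+2\delta^2+8\beta^2+4\delta\beta^2-8\delta\omega}\le\frac{\delta^2\omega}{24\delta}<\frac\omega8,
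\end{equation*}
so our theorems apply to it. Its additive constant is $162a\sqrt{nm}/(\delta^2\gamma\omega)$, which exceeds our $C_2$ by the factor $162/(5\delta\omega)$. The choice $\gamma=\omega/8$ requires no knowledge of the network and gives $C_2=40a\sqrt{nm}/(\delta\omega)$.

The quantifier over $\theta_v$ needs a comment. The proof in~\cite{TU} bounds the failure probability by $\rho$ for one triple $(i,\theta_v,t)$ at a time, and part~(a) contains that result. The wording of the theorem could also be read as asking for a single event that serves every $\theta_v$. Part~(b) supplies such an event, and its threshold is at most $T(\rho)$ whenever $m\le\rho^{1-n}$. For unrestricted $m$, this second reading is false with the threshold $T(\rho)$, even without compression.

\begin{proposition}\label{prop:example}
For every $\rho\in(0,1)$ there is an instance with $n=2$ and $\omega=1$, satisfying Assumption~\ref{as:bounds}, with the following property. With the stepsize and additive constant of~\cite{TU}, the probability that Eq.~\eqref{eq:main} holds for all $\theta_v\notin\Theta^\star$ at $i=1$ and $t=\lceil T(\rho)\rceil$ is less than $1-\rho$.
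\end{proposition}

The example is in Appendix~\ref{app:example}. It is not used in the proofs of the theorems.

\section{Asymptotic Convergence Analysis}\label{sec:asym}

Let $\mW\triangleq\gamma(\mI-\mA)$. One round of communication subtracts the same matrix $\mW(\mU-\mE)$ from the agents' disagreement $\mU$ and from their compression error $\mE$. When the two squared norms are added, the cross term is a multiple of
\begin{equation}\label{eq:squares}
\ip{\mU+\mE}{\mW(\mU-\mE)}=\ip{\mU}{\mW\mU}-\ip{\mE}{\mW\mE},
\end{equation}
where we used the symmetry of $\mW$. The right side does not couple $\mU$ with $\mE$, and this gives the first lemma.

\begin{lemma}[One round]\label{lem:step}
Let $0<\gamma\le1/8$. Let $\mU,\mE\in\bbR^{n\times m}$ with $\one^\top\mU=\mathbf{0}$, and put $\mD=\mW(\mU-\mE)$. Then
\begin{equation*}
\norm{\mU-\mD}^2+\norm{\mE-\mD}^2\le(1-\gamma\delta)\norm{\mU}^2+(1+6\gamma)\norm{\mE}^2.
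\end{equation*}
\end{lemma}

Appendix~\ref{app:step} contains the calculation. The factor $1+6\gamma$ is offset by the factor $1-\omega$ in Eq.~\eqref{eq:Q}, so the disagreement stays bounded. Communication also leaves the network average of the log-beliefs unchanged. To combine these facts, define
\begin{align*}
\Lambda^t(\theta,\theta')&\triangleq\frac1n\sum_{k=1}^t\sum_{j=1}^n\log\frac{\ell_j(s_j^k|\theta)}{\ell_j(s_j^k|\theta')},\\
R_i^t(\theta,\theta')&\triangleq\log\frac{\tilde\mu_i^t(\theta)}{\tilde\mu_i^t(\theta')}-\Lambda^t(\theta,\theta').
\end{align*}

\begin{lemma}[Bounded remainder]\label{lem:track}
Under the hypotheses of Theorem~\ref{thm:asym}, for almost every signal sequence and all $i,t,\theta,\theta'$,
\begin{equation*}
\Ez\big[R_i^t(\theta,\theta')^2\big]\le C_2^2.
\end{equation*}
In particular, $\Ez|R_i^t(\theta,\theta')|\le C_2$.
\end{lemma}

This is proved in Appendix~\ref{app:track}. It is the only fact about the algorithm that the two theorems need.

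\begin{proof}[Proof of Theorem~\ref{thm:asym}]
Omit the arguments $(\theta_v,\theta_w)$. The increments of $\Lambda^t$ are i.i.d.\ and bounded, with mean $F(\theta_w)-F(\theta_v)=-C_v$. By the strong law of large numbers, $\Lambda^t/t\to-C_v$ almost surely. Since $|\Ez R_i^t|\le C_2$, the first claim follows. Lemma~\ref{lem:track} also gives $\bbE\sum_{t\ge1}(R_i^t/t)^2<\infty$. Hence $R_i^t/t\to0$ almost surely, which proves the second claim.
\end{proof}

\section{Non-asymptotic Convergence Analysis}\label{sec:nonasym}

We combine two classical facts in the usual way. Hoeffding's lemma~\cite{Hoeffding} states that $\bbE e^{\eta(Z-\bbE Z)}\le e^{\eta^2c^2/2}$ for all real $\eta$ when $|Z|\le c$. Ville's inequality~\cite{Ville} states that a nonnegative supermartingale $(M_t)_{t\ge t_0}$ satisfies $\bbP(\sup_{t\ge t_0}M_t\ge1)\le\bbE M_{t_0}$.

\begin{proof}[Proof of Theorem~\ref{thm:nonasym}]
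Fix $\theta_w\in\Theta^\star$ and write $\Lambda^t=\Lambda^t(\theta_v,\theta_w)$. Since $\tilde\mu_i^t(\theta_w)\le1$, Lemma~\ref{lem:track} gives
\begin{equation*}
\Ez\big[\log\tilde\mu_i^t(\theta_v)\big]\le\Lambda^t+C_2\quad\text{for all }i\text{ and }t.
\end{equation*}
So Eq.~\eqref{eq:main} holds for every agent whenever
\begin{equation*}
M_t\triangleq\exp\big(\eta(\Lambda^t+tC_1/2)\big)\le1,\quad\text{where }\eta\triangleq\frac{nC_1}{2a^2}.
\end{equation*}
The increment $\Lambda^{t+1}-\Lambda^t$ is independent of the past and has mean at most $-C_1$. It is a sum of $n$ independent terms in $[-a/n,a/n]$. By Hoeffding's lemma,
\begin{equation*}
\bbE\frac{M_{t+1}}{M_t}\le\exp\Big(-\frac{\eta C_1}2+\frac{\eta^2a^2}{2n}\Big)=\exp\Big(-\frac{nC_1^2}{8a^2}\Big).
\end{equation*}
Thus $M_t$ is a supermartingale with $M_0=1$, and $\bbE M_{t_0}\le\rho^n$ at $t_0=\lceil T(\rho)\rceil$. Ville's inequality gives~(a).

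For~(b), apply~(a) with $(\rho/m)^{1/n}$ in place of $\rho$, and take a union bound over $\theta_v$.
\end{proof}

\section{Conclusions And Future Work}\label{sec:conclusion}

Under the rule of~\cite{TU}, each log-belief ratio is a random walk plus a remainder that is bounded in mean square. The network and the compressor affect only the remainder, which explains why they do not change the learning exponent.

We leave two questions open. The factor $\sqrt{nm}$ in $C_2$ comes from the Frobenius norm, whereas exact messages cost only a factor $\log n$~\cite{NOU}, and we do not know how much of this loss is necessary. Also, Eq.~\eqref{eq:squares} relies on symmetry, so directed networks would need a substitute for it.

\begin{thebibliography}{10}

\bibitem{NOU}
A.~Nedi\'c, A.~Olshevsky, and C.~A. Uribe, ``Fast convergence rates for distributed non-Bayesian learning,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~11, pp. 5538--5553, 2017.

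\bibitem{SRJ}
S.~Shahrampour, A.~Rakhlin, and A.~Jadbabaie, ``Distributed detection: Finite-time analysis and impact of network topology,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~11, 2016.

\bibitem{LJS}
A.~Lalitha, T.~Javidi, and A.~D. Sarwate, ``Social learning and distributed hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~9, 2018.

\bibitem{TU}
M.~T. Toghani and C.~A. Uribe, ``Communication-efficient distributed cooperative learning with compressed beliefs,'' arXiv:2102.07767, 2021.

\bibitem{KSJ}
A.~Koloskova, S.~U. Stich, and M.~Jaggi, ``Decentralized stochastic optimization and gossip algorithms with compressed communication,'' in \emph{Proc. ICML}, 2019, pp. 3478--3487.

\bibitem{ZYX}
J.~Zhang, K.~You, and L.~Xie, ``Innovation compression for communication-efficient distributed optimization with linear convergence,'' arXiv:2105.06697, 2021.

\bibitem{Zhou}
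H.~Zhou, X.~Wang, C.~Yao, M.~Song, and Y.~Wan, ``Revisiting decentralized online convex optimization with compressed communication,'' arXiv:2607.01665, 2026.

\bibitem{KLSJ}
A.~Koloskova, T.~Lin, S.~U. Stich, and M.~Jaggi, ``Decentralized deep learning with arbitrary communication compression,'' in \emph{Proc. ICLR}, 2020.

\bibitem{Hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp. 13--30, 1963.

\bibitem{Ville}
J.~Ville, \emph{\'Etude critique de la notion de collectif}. Paris: Gauthier-Villars, 1939.

\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

\begin{proof}
Put $u=\ip{\mU}{\mW\mU}$ and $e=\ip{\mE}{\mW\mE}$. The eigenvalues of $\mW$ lie in $[0,2\gamma]\subseteq[0,1/4]$, so
\begin{equation*}
2\norm{\mD}^2\le4\norm{\mW\mU}^2+4\norm{\mW\mE}^2\le u+e.
\end{equation*}
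Expanding and using Eq.~\eqref{eq:squares},
\begin{align*}
&\norm{\mU-\mD}^2+\norm{\mE-\mD}^2\\
&\qquad=\norm{\mU}^2+\norm{\mE}^2-2(u-e)+2\norm{\mD}^2\\
&\qquad\le\norm{\mU}^2-u+\norm{\mE}^2+3e.
\end{align*}
Finally, $e\le2\gamma\norm{\mE}^2$, and $u\ge\gamma\delta\norm{\mU}^2$ because the columns of $\mU$ lie in $\one^\perp$.
\end{proof}

\section{Proof of Lemma~\ref{lem:track}}\label{app:track}

\begin{proof}
Fix signals with $f_i(s_i^t)>0$ for all $i$ and $t$. Let $\mX^t$, $\hat\mX^t$, and $\mL^t$ be the $n\times m$ matrices with entries $\log\mu_i^t(\theta)$, $\log\hat\mu_i^t(\theta)$, and $\log\ell_i(s_i^t|\theta)$, with the convention $\mL^0=\mX^0$. Every entry of every $\mL^t$ lies in $[-a,0]$, so $\norm{\mL^t}\le g\triangleq a\sqrt{nm}$. With $Q$ acting on rows, Eq.~\eqref{eq:alg} reads
\begin{align*}
\hat\mX^{t+1}&=\hat\mX^t+Q(\mX^t-\hat\mX^t),\qquad\hat\mX^0=\mathbf{0},\\
\mX^{t+1}&=\mX^t-\mW\hat\mX^{t+1}+\mL^{t+1}.
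\end{align*}
Let $\mP=\mI-\frac1n\one\one^\top$ be the orthogonal projection onto $\one^\perp$, so that $\mP\mW=\mW\mP=\mW$. Define
\begin{equation*}
\mU^t=\mP\mX^t,\quad\mV^t=\mX^t-\hat\mX^t,\quad\mE^t=\mV^t-Q(\mV^t).
\end{equation*}
Then $\hat\mX^{t+1}=\mX^t-\mE^t$, and hence $\mD^t\triangleq\mW\hat\mX^{t+1}=\mW(\mU^t-\mE^t)$. Therefore
\begin{equation}\label{eq:pair}
\begin{bmatrix}\mU^{t+1}\\ \mV^{t+1}\end{bmatrix}
=\begin{bmatrix}\mU^t-\mD^t\\ \mE^t-\mD^t\end{bmatrix}
+\begin{bmatrix}\mP\mL^{t+1}\\ \mL^{t+1}\end{bmatrix}.
\end{equation}

Let $r_t=\big(\Ez[\norm{\mU^t}^2+\norm{\mV^t}^2]\big)^{1/2}$, so $r_0\le\sqrt2\,g$. Applying Eq.~\eqref{eq:Q} to each row, conditionally on the earlier rounds, gives $\Ez\norm{\mE^t}^2\le(1-\omega)\Ez\norm{\mV^t}^2$. Since $\omega\ge8\gamma$, we have $(1+6\gamma)(1-\omega)\le1-2\gamma\le1-\gamma\delta$. By Lemma~\ref{lem:step}, the first summand in Eq.~\eqref{eq:pair} thus has mean squared norm at most $(1-\gamma\delta)r_t^2\le(1-\gamma\delta/2)^2r_t^2$. The triangle inequality in $L^2$ gives
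\begin{equation*}
r_{t+1}\le\Big(1-\frac{\gamma\delta}2\Big)r_t+\sqrt2\,g,\quad\text{so}\quad r_t\le\frac{2\sqrt2\,g}{\gamma\delta}
\end{equation*}
for all $t$, by induction.

Since $\one^\top\mW=\mathbf{0}$, we have $\mX^t=\mU^t+\frac1n\one\one^\top\sum_{k=0}^t\mL^k$. Normalization does not change ratios, so
\begin{equation*}
R_i^t(\theta,\theta')=\mU^t_{i\theta}-\mU^t_{i\theta'}+\frac1n\sum_{j=1}^n\big(\mL^0_{j\theta}-\mL^0_{j\theta'}\big).
\end{equation*}
Its absolute value is at most $\sqrt2\norm{\mU^t}+a$. Its root mean square is therefore at most $4g/(\gamma\delta)+a\le C_2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}

\begin{proof}
Take $n=2$, $\mA=\frac12\one\one^\top$, $Q(\vx)=\vx$, and uniform priors. Each signal is a string $b\in\{0,1\}^m$ of independent bits. The first bit has mean $\frac12+\epsilon$, with $0<\epsilon<\frac12$, and the others have mean $\frac12$. Both agents use
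\begin{equation*}
\ell_i(b|\theta_k)=\frac{e^{mb_k}}{2^{m-1}(1+e^m)}>e^{-2m}.
\end{equation*}
Assumption~\ref{as:bounds} holds with $\alpha_1=\alpha_2=e^{-2m}$. We have $\Theta^\star=\{\theta_1\}$, $C_1=m\epsilon$, and $T(\rho)=32\epsilon^{-2}\log(1/\rho)$.

Let $t=\lceil T(\rho)\rceil$, and let $N_k$ count the ones in position $k$ among the $2t$ signals observed so far. Then $\Lambda^t(\theta_k,\theta_v)=m(N_k-N_v)/2$. Suppose that some $v\ne1$ attains the largest count. Then $\Lambda^t(\theta_k,\theta_v)\le0$ for all $k$, so
\begin{align*}
-\log\tilde\mu_1^t(\theta_v)&=\log\sum_{k=1}^m\frac{\tilde\mu_1^t(\theta_k)}{\tilde\mu_1^t(\theta_v)}\\
&\le\log m+\sum_{k=1}^m|R_1^t(\theta_k,\theta_v)|.
\end{align*}
By Lemma~\ref{lem:track}, this is at most $\log m+mC_2$. Neither this bound nor the additive constant of~\cite{TU} depends on $\epsilon$, whereas $tC_1\to\infty$ as $\epsilon\to0$. So for fixed $m$ and small $\epsilon$, the claimed inequality can hold for all $\theta_v\notin\Theta^\star$ only if $N_1>\max_{k\ge2}N_k$.

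The counts $N_k$ are independent binomial variables, and $\epsilon\sqrt{8t}\to16\sqrt{\log(1/\rho)}$ as $\epsilon\to0$. The central limit theorem, applied to $(N_k-t)/\sqrt{t/2}$, shows that $\bbP(N_1>\max_{k\ge2}N_k)$ tends to
\begin{equation*}
\bbP\Big(Z_1+16\sqrt{\log(1/\rho)}>\max_{2\le k\le m}Z_k\Big),
\end{equation*}
where the $Z_k$ are independent standard normal variables. This limit tends to zero as $m\to\infty$. Choose $m$ so that it is below $1-\rho$, and then choose $\epsilon$ small enough.
\end{proof}

\end{document}
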